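\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{informal}[2]{\par\medskip\noindent\textbf{#1~\ref{#2} (informal).}\itshape}{\par\medskip}
\newcommand{\cF}{\mathcal F}
\newcommand{\ct}{\mathsf{CoT}}
\newcommand{\etoe}{\mathsf{e2e}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\LWE}{\mathrm{LWE}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\title{Two Hidden Tokens Make Stochastic Autoregressive Learning Hard}
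\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A logistic autoregressive generator with memory $d$ can be learned in polynomial time from chain-of-thought ($\ct$) samples. Learning it from end-to-end ($\etoe$) samples, which show only the last of $M$ generated tokens, was known to be hard only for horizons $M$ that grow with $d$. We prove that it is hard at $M=3$.

Under the standard learning with errors (LWE) assumption, no $\poly(d,1/\varepsilon)$-time algorithm, proper or not, learns the third token to KL accuracy $\varepsilon$. This holds even when the weights have polynomial norm. For unrestricted weights, subexponential LWE gives a lower bound of $2^{d^{\Omega(1)}}$, with exponent approaching $1/3$ if known attacks on LWE are optimal. A sparse-secret assumption gives hardness at every fixed $\varepsilon<\log2$. Over a three-letter alphabet, a single hidden token suffices. The same reduction proves LWE-hardness of learning the average of two sigmoid neurons, and of three-class linear classification with random classification noise. The main tool is a public random rescaling of LWE ciphertexts. It erases the plaintext statistically in exactly those cases where a small network cannot decrypt it.
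\end{abstract}

\section{Introduction}

A language model reaches its answer through intermediate tokens, and a training set may record these tokens or omit them. Recording them is costly, so one would like to know when it is necessary. Joshi et al.~\cite{joshi} posed this question in the PAC model by comparing \emph{chain-of-thought} ($\ct$) with \emph{end-to-end} ($\etoe$) supervision. Doron-Arad, Mehalel, and Mossel~\cite{dmm} extended the comparison to generators that sample their tokens.

The largest known benefit of $\ct$ is computational. For the basic class of logistic generators, \cite{dmm} gives a polynomial-time $\ct$ learner and shows that $\etoe$ learning is as hard as learning parity with noise (LPN). Like the hardness proofs in the deterministic model~\cite{joshi,magen}, that proof uses a long hidden trajectory to evaluate a cryptographic circuit. It leaves open the possibility that short reasoning needs no supervision. Indeed, a constant number of hidden bits has only constantly many values, and the likelihood of the answer is a sum of constantly many explicit terms.

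We show that this possibility fails almost at once. Generating one token is logistic regression. With three tokens, the first two hidden, learning is as hard as lattice problems.

\subsection{The model}

We use the model of~\cite{dmm}.

\paragraph{Logistic generators.}
Let $\sigma(a)=1/(1+e^{-a})$. For a binary string $\omega$, let $\omega_{-\ell}$ be its $\ell$th bit from the end, or $0$ if there is none. A generator $g\in\cF_\sigma(d)$ has weights $w=(w_0,\ldots,w_d)\in\mathbb R^{d+1}$ and extends $\omega$ by the bit $1$ with probability
\[
\sigma\Bigl(w_0+\sum_{\ell=1}^d w_\ell\,\omega_{-\ell}\Bigr).
\]
The argument of $\sigma$ is the \emph{logit}, and $\ell$ is the \emph{lag} of $w_\ell$. Applying this rule $M$ times to a prompt $X$ gives tokens $Z_1,\ldots,Z_M$. Put $q_g^M(X)=\Pr(Z_M=1\mid X)$.

\paragraph{Supervision and accuracy.}
Prompts are drawn independently from an unknown law $P$. A $\ct$ sample is $(X,Z_1,\ldots,Z_M)$, and an $\etoe$ sample is $(X,Z_M)$. A learner has \emph{accuracy} $\varepsilon$ if, for every $P$ and $g$, with probability at least $2/3$ its predictor $\widehat q$ satisfies
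\[
\E_{X\sim P}\KL\bigl(q_g^M(X)\,\|\,\widehat q(X)\bigr)\le\varepsilon .
\]
Here $\KL$ is the divergence between Bernoulli laws, with natural logarithms. The constant predictor $1/2$ has accuracy $\log2$.

\paragraph{Running time.}
A learner \emph{runs in time $T$} if it halts within $T$ steps and outputs a program for $\widehat q$. Given a prompt $X$ and $\tau>0$, this program must return, in time $\poly(T/\tau)$, a random bit whose mean is within $\tau$ of $\widehat q(X)$. The predictor is otherwise arbitrary.

\subsection{Our results}

All results for binary tokens hold at every fixed horizon $M\ge3$. The assumptions are stated in Section~\ref{sec:prelim}, and Table~\ref{tab} gives a summary.

\begin{informal}{Theorem}{thm:main}
Under LWE with polynomial modulus, no $\etoe$ learner for $\cF_\sigma(d)$ at horizon three runs in time $\poly(d,1/\varepsilon)$. If LWE in dimension $n$ with modulus $2^{n^\beta}$ cannot be solved in time $2^{O(n^\beta)}$, then no such learner runs in time
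\[
\exp\bigl(o\bigl(d^{\beta/(1+\beta)}+\varepsilon^{-2\beta}\bigr)\bigr).
\]
\end{informal}

Every $\beta<1/2$ is consistent with known attacks. The $\ct$ learner of~\cite[Section 8]{dmm} runs in polynomial time with no bound on the weights. Thus two more bits of supervision per example reduce a stretched-exponential running time to a polynomial one.

The generators in this theorem have weights with short descriptions, but the magnitude of the weights exceeds the learner's running time. A second construction shows that hardness does not depend on such large weights.

\begin{informal}{Theorem}{thm:bounded}
Under LWE with polynomial modulus, $\etoe$ learning at horizon three is hard even if $\|w\|_1\le d$ and $\varepsilon=1/d$. If LWE needs time $n^{\Omega(\log n)}$, learning needs time $d^{\Omega(\log d)}$.
\end{informal}

Under a stronger assumption, no constant improvement on the trivial guarantee is possible.

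\begin{informal}{Theorem}{thm:fixed}
Under a sparse-secret LWE assumption, $\etoe$ learning at horizon three is hard at every fixed accuracy $\varepsilon<\log2$.
\end{informal}

\begin{table}[tb]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
&Horizon&Assumption&Accuracy&Time excluded\\
\midrule
\cite{dmm}&$\Theta(d^{1/3})$&LPN&small constant&polynomial\\
Theorem~\ref{thm:main}&$3$&subexponential LWE&$d^{-1/2}$&$2^{o(d^{\beta/(1+\beta)})}$\\
Theorem~\ref{thm:bounded}&$3$&LWE&$1/d$&polynomial ($\|w\|_1\le d$)\\
Theorem~\ref{thm:fixed}&$3$&sparse-secret LWE&any $\varepsilon<\log2$&polynomial\\
\bottomrule
\end{tabular}
\caption{Hardness of $\etoe$ learning for binary logistic generators. In every row, $\ct$ learning takes polynomial time.}
\label{tab}
\end{table}

The reduction also applies to other well-specified models with a very small hidden state.

\begin{informal}{Corollary}{cor:other}
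Under LWE, the following are hard: $\etoe$ learning of three-letter softmax generators at horizon two; learning the average of two sigmoid neurons; and three-class linear classification with known random classification noise.
\end{informal}

For three letters, then, hardness begins with the first hidden token. For two letters we leave the horizon $M=2$ open. That case contains the problem of learning an intersection of two halfspaces (Section~\ref{sec:discussion}).

\subsection{Related work}

The sample complexity of autoregressive learning is studied in~\cite{joshi,hanneke,li,dmm}. Computational hardness of $\etoe$ learning follows from hardness of learning threshold circuits~\cite{joshi}, from LPN~\cite{dmm}, and from one-way functions~\cite{magen}. These reductions use polynomial horizons. Intersections of halfspaces are hard to learn under cryptographic assumptions~\cite{ks,dv,tiegel24}, and Daniely and Vardi~\cite{dv} show this for any unbounded number of halfspaces or neurons. For a fixed number their lower bound is polynomial. The NP-hardness of training three-node networks~\cite{br} concerns proper learning. One-hidden-layer sigmoid networks are learnable in polynomial time when weights and inputs have unit norm~\cite{gk}.

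The closest work is that of Diakonikolas, Ma, Ren, and Tzamos~\cite{dmrt}, who prove a superpolynomial \emph{statistical query} lower bound for three-class linear classification with random noise. Their instances place two classes on adjacent thin slabs and give the remaining points the average label distribution. Our first construction has this shape. We show how to generate such instances from LWE samples, which gives hardness against all algorithms.

Lattice problems are also known to imply hardness of learning halfspaces with agnostic or Massart noise~\cite{dkmr,tiegel23}. Those models allow an irregular noise rate, whereas here the target must compute the conditional law of the label. Blurring a discrete Gaussian by varying its spacing appears in~\cite{dk,dkmr}, and our rescaling uses the same effect. The passage from discrete to continuous samples follows~\cite{brst,gvv}. Lemma~\ref{lem:witness} is a form of the classical fact that intersections of two halfspaces have unbounded threshold degree~\cite{mp,os,sherstov}. The prompt layout in Lemma~\ref{lem:program} is taken from~\cite{dmm}. We prove all the lemmas we use.

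\paragraph{Organization.}
Section~\ref{sec:prelim} states the assumptions, and Section~\ref{sec:sketch} sketches the proofs. Section~\ref{sec:tools} collects tools, which are proved in Appendix~\ref{app}. Sections~\ref{sec:main}--\ref{sec:fixed} prove the three theorems. Section~\ref{sec:other} treats the related models, and Section~\ref{sec:discussion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Learning with errors.}
Let $s\in\{0,1\}^n$ be nonzero, and let $\chi$ be a law on $\{-n^2,\ldots,n^2\}$. An LWE sample with modulus $Q$ is $(a,\ip as+e_0)\in\Z_Q^{n+1}$, where $a$ is uniform and $e_0\sim\chi$ is independent of $a$. A randomized algorithm with access to independent samples \emph{solves} $\LWE(n,Q)$ if it accepts LWE samples with probability at least $3/5$ for every $s$ and $\chi$, and accepts uniform samples with probability at most $1/5$. The assumptions below concern algorithms that succeed for all large $n$.

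\begin{assumption}[LWE]\label{as:poly}
For every integer $c\ge1$, no polynomial-time algorithm solves $\LWE(n,n^c)$.
\end{assumption}

By the binary-secret reduction of~\cite{blprs}, this follows from the usual decision LWE assumption with polynomial modulus. It therefore follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors~\cite{regev,prs}.

\begin{assumption}[Subexponential LWE with exponent $\beta\in(0,1/2)$]\label{as:subexp}
No algorithm solves $\LWE(n,2^{\lceil n^\beta\rceil})$ in time $2^{O(n^\beta)}$.
\end{assumption}

Known lattice attacks take time $2^{n^{1-\beta\pm o(1)}}$ at these parameters~\cite{schnorr}.

\begin{assumption}[Sparse-secret LWE]\label{as:sparse}
For every $C>0$ there is an integer $h$ such that no algorithm solves $\LWE(n,n^{\lceil C\sqrt h\rceil})$, restricted to secrets of Hamming weight $h$, in time $O(n^{C\sqrt h})$.
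\end{assumption}

Exhaustive search takes time about $n^h$, and we know of no attack in time $n^{o(h)}$. We do not know how to derive Assumption~\ref{as:sparse} from the other two. It is used only in Section~\ref{sec:fixed}.

\paragraph{Notation and conventions.}
Throughout, $M$ is fixed and $n$ is sufficiently large. We write $\T=\mathbb R/\Z$ and
\[
\bar s=(-s,1)\in\Z^{n+1},\qquad \alpha=4n^2/Q,\qquad\text{where } n^6\le Q\le2^n .
\]
Two laws are \emph{$\eta$-close} if their total variation distance is at most $\eta$. We identify the final token with the sign $Y=2Z_M-1$. A dyadic number of bounded length is a linear function of its two's-complement digits, so real features can be supplied as bits.

Our reductions are described with real random variables that are rounded at the end. These variables have densities bounded by $2^{\poly(n)}$. Computing with $\poly(n)$ bits therefore changes the output law by at most $2^{-n}$, and we absorb this into the error terms.

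\section{Proof sketches}\label{sec:sketch}

\paragraph{Theorem~\ref{thm:main}.}
View an LWE encryption of a sign $y$ as a real vector $x$. Then $\ip{\bar s}{x}=j+m$, where $m$ is tiny and has sign $y$, and $j$ is an unknown integer. A few thresholds cannot reduce modulo one, but they can decrypt when $j=0$. We call this event a \emph{hit}. It has probability about $n^{-1/2}$. The difficulty is that on a \emph{miss} the label is still a function of $x$, and no small network computes this function. The samples are then outside the model. The reduction cannot discard the misses, since it cannot recognize them.

Instead, it multiplies $x$ by a random scalar $\rho$ and forgets $\rho$. On a hit, $\rho m$ still has sign $y$. On a miss,
\[
\rho(j+m)=\rho'j,\qquad\text{where }\rho'=\rho(1+m/j),
\]
so the plaintext is absorbed into an imperceptible change of scale. The label is now almost independent of the example, even given the secret. Two hidden tokens suffice to output $y$ on a hit and a fair coin on a miss.

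\paragraph{Theorem~\ref{thm:bounded}.}
The error in this erasure is proportional to $|m|$, while the weights are of order $1/|m|$. To separate these quantities, we encode $y$ by a random point $m$ of the complex plane that lies in the positive quadrant exactly when $y=1$. With a polynomial range of magnitudes, the two laws of $m$ can share their first $\log_2n$ moments. We then multiply by a random complex scalar. On a miss, the density of the output is analytic in $m$. Its first $\log_2 n$ Taylor terms carry no information about $y$, and the remainder is $n^{-\Omega(\log n)}$.

\paragraph{Theorem~\ref{thm:fixed}.}
For a secret of weight $h$, a hit has probability about $h^{-1/2}$. Among $O(\sqrt h)$ encryptions of the same label, one is likely to hit. If $z_i$ are their inner products with $\bar s$, then $\sum_i1/z_i$ is large exactly when there is a hit, and its sign is then $y$. Clearing denominators gives linear tests in dimension $n^{O(\sqrt h)}$.

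\section{Reduction tools}\label{sec:tools}

A \emph{torus sample} with secret $s$ is a point $(a,\ip as+e)\in\T^{n+1}$, where $a$ is uniform on $\T^n$ and $e\in[-\alpha,\alpha]$ is independent of $a$.

\begin{lemma}\label{lem:torus}
There is a polynomial-time randomized map $\Z_Q^{n+1}\to\T^{n+1}$ with the following properties. The image of a uniform sample is $2^{-n}$-close to uniform. The image of an LWE sample is $2^{-n}$-close to a torus sample with the same secret.
\end{lemma}

Next we realize three threshold gates with one shared weight vector. Let $A_1,A_2$ be affine functions on $\{0,1\}^N$, and let $w_1,w_2\in\mathbb R$. For $\xi\in\{0,1\}^N$ define
\begin{equation}\label{eq:gates}
L_1=A_1(\xi),\qquad L_2=A_2(\xi)+w_1H_1,\qquad L_3=w_1H_2+w_2H_1,\qquad H_i=\one\{L_i>0\}.
\end{equation}
We say that these gates \emph{output} $f\in\{-1,0,1\}$ at $\xi$ if $|L_1|,|L_2|\ge n$, and either $f=L_3=0$ or $fL_3\ge n$. Let $\|A_i\|_1$ be the sum of the absolute values of the coefficients of $A_i$.

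\begin{lemma}\label{lem:program}
Let $M\ge3$ and $d\ge M(2N+M)$. There is an efficiently computable injection $\phi:\{0,1\}^N\to\{0,1\}^d$ such that every choice of gates~\eqref{eq:gates} has a generator $g\in\cF_\sigma(d)$ with
\[
\Bigl|q_g^M(\phi(\xi))-\frac{1+f}2\Bigr|\le2^{-n}\quad\text{whenever the gates output $f$ at $\xi$.}
\]
Its weights satisfy $\|w\|_1\le\|A_1\|_1+\|A_2\|_1+|w_1|+|w_2|+Mn$.
\end{lemma}

Finally, let $\mathcal G$ be a class of maps from prompts to $[0,1]$, such as $\{q_g^M:g\in\cF_\sigma(d)\}$. An \emph{$(\eta,p)$-simulation} of $\mathcal G$ is a randomized procedure that draws fresh samples from $\Z_Q^{n+1}$ and outputs a prompt $X$ and a sign $Y$, with two properties.
\begin{enumerate}
\item[(S1)] On uniform samples, the output is $\eta$-close to a law in which $Y$ is fair and independent of~$X$.
\item[(S2)] For every secret and error law under consideration, the output is $\eta$-close to a law in which $f(X)=\E[Y\mid X]$ lies in $\{-1,0,1\}$ and is nonzero with probability at least $p$. Moreover, some $q\in\mathcal G$ satisfies $|q-(1+f)/2|\le\eta$ on the support of that law.
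\end{enumerate}

\begin{lemma}\label{lem:test}
Suppose $\mathcal G$ has an $(\eta,p)$-simulation running in time $T_0$ and a learner with accuracy $\varepsilon$ running in time $T$. If $0<\mu\le p\log2-\varepsilon$ and $\eta\le\mu^2/(10^5T)$, then $\LWE(n,Q)$ can be solved in time $\poly(T,T_0,1/\mu)$.
\end{lemma}

\section{Hardness at horizon three}\label{sec:main}

\subsection{Erasure by rescaling}

\begin{lemma}\label{lem:erase}
Let $1\le h\le n$ and $J=\lceil\sqrt h\rceil$. There is a polynomial-time randomized map that takes a point of $\T^{n+1}$ and a sign $y$, and returns a dyadic vector $x\in\mathbb R^{n+1}$ with $O(\log Q)$ bits per coordinate. If the point is uniform, the law of $x$ does not depend on $y$. If it is a torus sample with $1\le\|s\|_1\le h$, then the following hold for $z=\ip{\bar s}x$.
\begin{enumerate}
\item[(a)] Either $\alpha/2\le yz\le10\alpha$ (a hit) or $|z|\ge1/2$ (a miss).
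\item[(b)] For each $y$, a hit has probability at least $1/(3J)$.
\item[(c)] The measures $\pi_y(\cdot)=\Pr(x\in\cdot\,,\ \text{miss}\mid y)$ satisfy $\|\pi_1-\pi_{-1}\|_1\le90n\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add $2\alpha y$ to the last coordinate, modulo one. Let $a\in[-1/2,1/2)^n$ represent the first $n$ coordinates. Let $b$ be chosen uniformly among the $2J$ representatives of the last coordinate in $[-J,J)$. Draw $\zeta$ uniformly from $[0,1]$ and form $e^\zeta(a,b)$. Round each coordinate to a dyadic number with error at most $\alpha/(2n+2)$, obtaining $x$. The first step preserves the uniform law, which proves the claim about uniform points.

For a torus sample,
\[
b=\ip as+j+m,\qquad j\in\Z,\qquad m=2\alpha y+e,\qquad \alpha\le ym\le3\alpha .
\]
Thus $z$ is within $\alpha/2$ of $e^\zeta(j+m)$. This proves (a), with a hit exactly when $j=0$.

Condition on $y$ and $e$, and put $B=[-1/2,1/2]^n\times[-J,J]$. With respect to Lebesgue measure times counting measure, $(a,j)$ has density
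\begin{equation}\label{eq:box}
\frac1{2J}\,\one\{(a,\ip as+j+m)\in B\}.
\end{equation}
Since $\E(\ip as+m)^2\le h/12+9\alpha^2\le J^2/3$, Markov's inequality gives
\begin{equation}\label{eq:hit}
\Pr(j=0)=\frac1{2J}\Pr\bigl(|\ip as+m|\le J\bigr)\ge\frac1{3J}.
\end{equation}
This is (b).

For (c), let $j\ne0$ and set
\[
\kappa=1+m/j,\qquad \tilde a=a/\kappa,\qquad \tilde\zeta=\zeta+\log\kappa,\qquad \tilde x=(\tilde a,\ip{\tilde a}s+j).
\]
Then $(a,b)=\kappa\tilde x$, and hence $e^\zeta(a,b)=e^{\tilde\zeta}\tilde x$. The output is therefore a function of $(j,\tilde a,\tilde\zeta)$ that does not involve $m$. On $\{j\ne0\}$, this triple has density
\[
p_m=\frac{\kappa^n}{2J}\,\one\{\kappa\tilde x\in B\}\,\one\{\tilde\zeta-\log\kappa\in[0,1]\}.
\]
We compare it with $p_0$, defined by the same formula at $m=0$. Put $\delta=3\alpha$, so that $|\kappa-1|\le\delta$ and $|\log\kappa|\le2\delta$. On the set where $\tilde x\in(1-\delta)B$ and $\tilde\zeta\in[2\delta,1-2\delta]$, we have $p_m\ge(1-n\delta)p_0$.

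Since $s\ne0$, the variable $\ip as$ is uniform modulo one. Under~\eqref{eq:box} with $m=0$, each coordinate of $\tilde x$ is therefore uniform on its side of $B$. The complement of the set above thus has $p_0$-mass at most $(n+1)\delta+4\delta$. It follows that
\[
\int(p_0-p_m)_+\le(2n+5)\delta .
\]
The density of $\ip as$ is at most one, so by~\eqref{eq:hit} the total masses of $p_m$ and $p_0$ differ by at most $\delta$. Hence
\[
\|p_m-p_0\|_1=2\int(p_0-p_m)_++\int p_m-\int p_0\le(4n+11)\delta\le45n\alpha .
\]
Averaging over $e$ and using the triangle inequality proves (c).
\end{proof}

We use part (c) through the following identity. Let $Y$ be a fair sign, and suppose that on some event the example has measures $\pi_{\pm1}$ given $Y=\pm1$. Replacing $Y$ by a fresh fair sign on this event changes the joint law, in total variation, by
\begin{equation}\label{eq:refresh}
\frac12\sum_{y=\pm1}\Bigl\|\frac{\pi_y}2-\frac{\pi_1+\pi_{-1}}4\Bigr\|_1=\frac14\|\pi_1-\pi_{-1}\|_1 .
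\end{equation}

\subsection{The three-step generator}

\begin{theorem}\label{thm:main}
Fix $M\ge3$. There is a constant $C$ for which the following holds. Let $n^6\le Q\le2^n$, $d\ge Cn\log Q$, and $\varepsilon\le1/(20\sqrt n)$. If an $\etoe$ learner for $\cF_\sigma(d)$ at horizon $M$ has accuracy $\varepsilon$ and runs in time $T\le Q/n^5$, then $\LWE(n,Q)$ can be solved in time $\poly(T,d)$. Consequently:
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:poly}, no learner runs in time $\poly(d,1/\varepsilon)$.
\item[(ii)] Under Assumption~\ref{as:subexp}, no learner runs in time $\exp(o(d^{\beta/(1+\beta)}+\varepsilon^{-2\beta}))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Draw a fair sign $Y$. Apply Lemma~\ref{lem:torus} to a fresh sample, and then apply Lemma~\ref{lem:erase} with $y=Y$ and $h=n$. Let $\xi$ consist of the $N=O(n\log Q)$ digits of $x$, and output $(\phi(\xi),Y)$. Property (S1) holds with error $O(2^{-n})$.

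For (S2), note that $z=\ip{\bar s}x$ is a linear function of $\xi$. Choose
\[
A_1=2nz/\alpha,\qquad A_2=8nz+2n,\qquad w_1=-4n,\qquad w_2=4n .
\]
Since $80\alpha\le1$, Lemma~\ref{lem:erase}(a) leaves four cases, in each of which $|L_1|\ge n$:
\[
\begin{array}{c|ccccc}
&H_1&L_2&H_2&L_3&\text{output }f\\\hline
z\ge1/2&1&\ge2n&1&0&0\\
\alpha/2\le z\le10\alpha&1&\le-n&0&4n&1\\
-10\alpha\le z\le-\alpha/2&0&\ge n&1&-4n&-1\\
z\le-1/2&0&\le-2n&0&0&0
\end{array}
\]
The gates output $Y$ on a hit and $0$ on a miss. If we replace $Y$ by a fresh sign on a miss, its conditional mean becomes exactly $f$. By Lemma~\ref{lem:erase}, equation~\eqref{eq:refresh}, and Lemma~\ref{lem:program}, we have an $(\eta,p)$-simulation with
\[
\eta=O(n\alpha+2^{-n})=O(n^3/Q),\qquad p=\frac1{6\sqrt n}.
\]
Take $\mu=1/(20\sqrt n)\le p\log2-\varepsilon$. Then $\mu^2/T\ge n^4/(400Q)$, so Lemma~\ref{lem:test} applies.

For the consequences, take $d=\lceil Cn\log Q\rceil$ and $\varepsilon=1/(20\sqrt n)$. If $T\le(d/\varepsilon)^c$ for an integer $c\ge1$, choose $Q=n^{2c+6}$. Then $T\le n^{2c}$, which gives (i). For (ii), choose $Q=2^{\lceil n^\beta\rceil}$. Both $d^{\beta/(1+\beta)}$ and $\varepsilon^{-2\beta}$ are $O(n^\beta)$, so $T=2^{o(n^\beta)}$.
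\end{proof}

The weights of these generators are rationals with $O(\log Q)$ bits. The theorem therefore also covers learners that may use time polynomial in the description length of the target.

\section{Polynomially bounded weights}\label{sec:bounded}

\subsection{Two laws with matching moments}

\begin{lemma}\label{lem:witness}
For $t\ge1$, let $\Gamma=\{\pm64^i:0\le i\le t\}^2$. There are laws $\nu_1$ on $\{(u,v)\in\Gamma:u>0,\,v>0\}$ and $\nu_{-1}$ on the rest of $\Gamma$ such that
\[
\E_{\nu_1}u^av^b=\E_{\nu_{-1}}u^av^b\qquad(0\le a,b\le t).
\]
They are rational and can be computed in time $\poly(t)$.
\end{lemma}

\begin{proof}
The conditions form a linear program of size $\poly(t)$, so it suffices to show that it is feasible. Otherwise, the two convex hulls of moment vectors are strictly separated. Then some polynomial $\sum_{a,b\le t}c_{ab}u^av^b$ is positive on the first set and negative on the second.

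Choose $(i,j)$ maximizing $|c_{ij}|8^{i^2+j^2}$. At each of the four points $(\pm64^i,\pm64^j)$, the term with index $(a,b)$ has absolute value
\[
|c_{ab}|\,8^{a^2+b^2}\cdot8^{i^2+j^2}\cdot8^{-(a-i)^2-(b-j)^2}.
\]
Since $(\sum_{k\in\Z}8^{-k^2})^2<2$, the term $(i,j)$ exceeds all the others combined. The polynomial thus has the sign of $c_{ij}u^iv^j$ at these four points, and so it is positive at an even number of them. But it must be positive at exactly one.
\end{proof}

\subsection{Erasure to high order}

In this section we fix
\[
Q=n^{20},\qquad t=\lfloor\log_2n\rfloor,\qquad \Delta=n^{-15},\qquad \tau=n^{-7}.
\]
Thus $\alpha=4n^{-18}$ and $64^t\le n^6$. The pairing $\ip\cdot\cdot$ is extended bilinearly to complex vectors. Let $\gamma$ denote the density of independent $N(0,n)$ real coordinates, in any dimension.

Given a sign $y$ and two independent points of $\T^{n+1}$, proceed as follows.
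\begin{enumerate}
\item Regard the two points as the real and imaginary parts of a point of $(\mathbb C/\Z[\mathrm i])^{n+1}$. Draw $(u,v)\sim\nu_y$ and add $\Delta(u+\mathrm iv)$ to the last coordinate.
\item Lift each real coordinate independently from $\T$ to $\mathbb R$, choosing a representative with probability proportional to $\gamma$. Call the result $(a,b)\in\mathbb C^n\times\mathbb C$.
\item Draw $\zeta\in\mathbb C$ with independent $N(0,\tau^2)$ parts, and return $x=e^\zeta(a,b)$.
\end{enumerate}
For uniform points, $x$ is independent of $y$. For torus samples with errors $e_1,e_2$,
\[
b=\ip as+j+m,\qquad j\in\Z[\mathrm i],\qquad m=\Delta(u+\mathrm iv)+e_1+\mathrm ie_2,\qquad 0<|m|\le2n^{-9}.
\]

\begin{lemma}\label{lem:high}
For torus samples, $\Pr(j=0\mid y)\ge1/(7n^2)$. The measures $\pi_y(\cdot)=\Pr(x\in\cdot\,,\ j\ne0\mid y)$ satisfy $\|\pi_1-\pi_{-1}\|_1=O(n^{-\log_2n})$.
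\end{lemma}

\begin{proof}
By Poisson summation, a one-dimensional Gaussian density of variance at least $n$ sums to $1\pm3e^{-2\pi^2n}$ over every coset of $\Z$. Given $m$, the density of $(a,j)$ is therefore
\begin{equation}\label{eq:gauss}
\gamma\bigl(a,\ip as+j+m\bigr),
\end{equation}
up to a pointwise factor $1\pm2^{-n}$. This factor contributes $O(2^{-n})$ to all estimates, and we omit it. The integral of~\eqref{eq:gauss} at $j=0$ is the density at $m$ of a centered complex Gaussian whose parts have variance $n\|\bar s\|_2^2\in[n,n(n+1)]$. It is at least $e^{-|m|^2}/(2\pi n(n+1))$, which proves the first claim.

For $j\ne0$, write $\log(1+m/j)=r_1+\mathrm ir_2$ and set
\[
\tilde a=\frac a{1+m/j},\qquad \tilde\zeta=\zeta+r_1+\mathrm ir_2,\qquad \tilde x=(\tilde a,\ip{\tilde a}s+j).
\]
As before, $x=e^{\tilde\zeta}\tilde x$ is a function of $(j,\tilde a,\tilde\zeta)$ alone. Let $\varphi$ be the $N(0,\tau^2)$ density, and write $\tilde\zeta=\tilde\zeta_1+\mathrm i\tilde\zeta_2$. The change of variables has Jacobian $e^{2nr_1}$, so on $\{j\ne0\}$ the triple has density
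\begin{equation}\label{eq:pm}
p_m=\varphi(\tilde\zeta_1-r_1)\,\varphi(\tilde\zeta_2-r_2)\,
\frac{e^{2nr_1}}{(2\pi n)^{n+1}}\exp\Bigl(-\frac{e^{2r_1}\|\tilde x\|^2}{2n}\Bigr).
\end{equation}
At each triple this is real-analytic in $(\operatorname{Re}m,\operatorname{Im}m)$ near zero. Let $p_m^{(k)}$ be its homogeneous Taylor term of degree $k$.

We bound these terms by Cauchy's estimate. Replace $m$ by $\lambda m$. For real $\lambda$,
\[
r_1=\frac{\log(1+\lambda m/j)+\log(1+\lambda\overline{m/j})}2,\qquad
r_2=\frac{\log(1+\lambda m/j)-\log(1+\lambda\overline{m/j})}{2\mathrm i}.
\]
Since $|j|\ge1$, these formulas extend~\eqref{eq:pm} to a holomorphic function $F(\lambda)=\sum_k\lambda^kp_m^{(k)}$ on the disc $|\lambda|<1/|m|$. On the circle $|\lambda|=\tau/|m|$ we have $|r_1|,|r_2|\le2\tau$, and hence
\[
\int_{\mathbb R}|\varphi(\vartheta-r_i)|\,d\vartheta=e^{(\operatorname{Im}r_i)^2/(2\tau^2)}\le e^2,\qquad
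|e^{2nr_1}|\le e^{4n\tau},\qquad \operatorname{Re}e^{2r_1}\ge1-8\tau .
\]
Let $\gamma'$ be the Gaussian density with coordinate variance $n/(1-8\tau)$. Integrating first over $\tilde\zeta$ gives
\[
\|F(\lambda)\|_1\le\frac{e^{4+4n\tau}}{(1-8\tau)^{n+1}}
\int\gamma'(\tilde a)\sum_{j\in\Z[\mathrm i]}\gamma'(\ip{\tilde a}s+j)\,d\tilde a\le C_0
\]
for an absolute constant $C_0$, because the inner sum is at most two. Cauchy's formula and Fubini's theorem now yield
\[
\|p_m^{(k)}\|_1\le C_0(|m|/\tau)^k\le C_0n^{-k}.
\]

The errors $e_1,e_2$ are independent of $(y,u,v)$. By Lemma~\ref{lem:witness}, the moments of $(\operatorname{Re}m,\operatorname{Im}m)$ of degree at most $t$ are the same for both values of $y$. Hence $\E[p_m^{(k)}\mid y]$ does not depend on $y$ when $k\le t$. Therefore
\[
\|\pi_1-\pi_{-1}\|_1\le2C_0\sum_{k>t}n^{-k}+O(2^{-n})=O(n^{-\log_2n}).\qedhere
\]
\end{proof}

\subsection{Testing a quadrant in three steps}

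\begin{theorem}\label{thm:bounded}
Fix $M\ge3$. There is an integer $c_0$ such that the following holds for $d=n^{c_0}$. Suppose an $\etoe$ learner for the generators in $\cF_\sigma(d)$ with $\|w\|_1\le d$, at horizon $M$, has accuracy $1/d$ and runs in time $T\le n^{(\log_2n)/2}$. Then $\LWE(n,n^{20})$ can be solved in time $\poly(T,n)$.

In particular, under Assumption~\ref{as:poly} no such learner runs in time $\poly(d)$. If $\LWE(n,n^{20})$ cannot be solved in time $n^{o(\log n)}$, no such learner runs in time $d^{o(\log d)}$.
\end{theorem}

\begin{proof}
Draw a fair sign $Y$, convert two samples by Lemma~\ref{lem:torus}, and generate $x$ as above. Clip its real coordinates to $[-5n,5n]$ and round them, with error at most $n^{-17}$, to dyadic numbers of $O(\log n)$ bits. Let $\xi$ consist of the digits of these numbers and of all their pairwise products, including squares. Output $(\phi(\xi),Y)$. Property (S1) holds with error $O(2^{-n})$.

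Let $z=U+\mathrm iV$ be the pairing of $\bar s$ with the rounded vector. Then $U$, $V$, and $|z|^2$ are linear in $\xi$. Let $G$ be the event that $|\zeta|\le3\tau\sqrt n$ and that all real coordinates of $(a,b)$ lie in $[-3n,3n]$. It has probability at least $1-2^{-n}$, and on $G$ no clipping occurs.

On $G$, if $j\ne0$ then $|z|\ge1/2$. If $j=0$, then
\[
|z-\Delta(u+\mathrm iv)|\le|e^\zeta-1|\,|m|+2\alpha+2(n+1)n^{-17}=O(n^{-15.5}).
\]
In that case $U$ and $V$ have the signs of $u$ and $v$, we have $|U|,|V|\ge\Delta/2$, and $8|z|^2=O(n^{-18})\le\Delta/4$.

Put $\theta=4n/\Delta$ and choose
\[
A_1=\theta(U-8|z|^2),\qquad A_2=\theta(1-V-8|z|^2),\qquad w_1=-\theta,\qquad w_2=\theta/2 .
\]
If $|z|\ge1/2$, then $8|z|^2\ge4|z|$, so both $A_1$ and $A_2$ are at most $-\theta/2$. If $j=0$ and $H_1=1$, then $L_2=-\theta(V+8|z|^2)$. Thus on $G$ we always have $|L_1|,|L_2|\ge n$, and
\[
\begin{array}{c|cccc}
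&H_1&H_2&L_3&\text{output }f\\\hline
j\ne0&0&0&0&0\\
j=0,\ u<0&0&1&-\theta&-1\\
j=0,\ u>0,\ v<0&1&1&-\theta/2&-1\\
j=0,\ u>0,\ v>0&1&0&\theta/2&1
\end{array}
\]
By the supports of $\nu_{\pm1}$, the output equals $Y$ whenever $j=0$.

Replace $Y$ by a fresh sign when $j\ne0$, and then condition on $G$. In the resulting law, the conditional mean of the label is $f$. By Lemma~\ref{lem:high}, equation~\eqref{eq:refresh}, and Lemma~\ref{lem:program}, property (S2) holds with $\eta=O(n^{-\log_2n})$ and $p=1/(8n^2)$.

The number of digits and all coefficients are bounded by a fixed polynomial in $n$. A large enough $c_0\ge3$ therefore gives both $d\ge M(2N+M)$ and $\|w\|_1\le d$. Lemma~\ref{lem:test} with $\mu=1/(20n^2)$ completes the proof.
\end{proof}

\section{Fixed accuracy}\label{sec:fixed}

\begin{theorem}\label{thm:fixed}
Fix $M\ge3$ and $0<\varepsilon<\log2$. Under Assumption~\ref{as:sparse}, no $\etoe$ learner for $\cF_\sigma(d)$ at horizon $M$ has accuracy $\varepsilon$ and runs in time $\poly(d)$.
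\end{theorem}

\begin{proof}
Suppose a learner runs in time $d^c$. Choose an integer $K$ such that $p=1-e^{-K/3}$ satisfies $\mu=p\log2-\varepsilon>0$. Let $C$ be a large constant that depends only on the learner and $K$. For an arbitrary fixed $h$, we solve LWE with secrets of weight $h$ and modulus $Q=n^{\lceil C\sqrt h\rceil}$ in time $O(n^{C\sqrt h})$.

Put $k=K\lceil\sqrt h\rceil$. Draw one fair sign $Y$. Apply Lemmas~\ref{lem:torus} and~\ref{lem:erase} independently $k$ times with this sign, obtaining $x_1,\ldots,x_k$. On uniform samples this satisfies (S1). On torus samples, at least one hit occurs with probability at least $p$. Define
\[
z_i=\ip{\bar s}{x_i},\qquad S=\sum_{i=1}^k\frac1{z_i},\qquad D=\prod_{i=1}^kz_i^2\ge(\alpha/2)^{2k}.
\]
If there is no hit, then $|S|\le2k$. Otherwise, since every hit has sign $Y$, we have $YS\ge1/(10\alpha)-2k\ge4k$.

Both $D$ and $DS$ are polynomials of degree at most $2k$ in the coordinates of $s$. Their coefficients are dyadic numbers of $O(k\log Q)$ bits and can be computed from $x_1,\ldots,x_k$. Let $\xi$ consist of the digits of these coefficients. Then $D$ and $DS$ are linear in $\xi$, and $d=n^{2k+1}$ is large enough for Lemma~\ref{lem:program}. With $\theta=2n(2/\alpha)^{2k}$, choose
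\[
A_1=\theta D(S-3k),\qquad A_2=\theta D(-S-3k),\qquad w_1=-n,\qquad w_2=n .
\]
Since $|A_1|,|A_2|\ge2n$, we get $H_1=\one\{S>3k\}$ and $H_2=\one\{S<-3k\}$. The gates output $Y$ if there is a hit and $0$ otherwise.

On the event that all $k$ copies miss, the two conditional measures are $\pi_{\pm1}^{\otimes k}$. Their $L_1$ distance is at most $90kn\alpha$. By~\eqref{eq:refresh}, the output $(\phi(\xi),Y)$ is an $(\eta,p)$-simulation with $\eta=O(kn^3/Q)$.

Finally, $d\le n^{5K\sqrt h}$. If $C$ is large enough, independently of $h$, then Lemma~\ref{lem:test} applies and its algorithm runs in time $O(n^{C\sqrt h})$. This contradicts Assumption~\ref{as:sparse}.
\end{proof}

\section{One hidden token and related models}\label{sec:other}

A \emph{softmax generator} with memory $d$ over the alphabet $\{-1,0,1\}$ extends a string $\omega$ by the token $c$ with probability proportional to $\exp(\sum_{\ell\le d}w_\ell(c,\omega_{-\ell}))$. Accuracy is measured by the KL divergence between final-token laws.

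\begin{corollary}\label{cor:other}
Under Assumption~\ref{as:poly}, none of the following distribution-free problems can be solved in time $\poly(d,1/\varepsilon)$. Under Assumption~\ref{as:subexp}, none can be solved in time $2^{o(d^{\beta/(2+\beta)})}\poly(1/\varepsilon)$.
\begin{enumerate}
\item[(a)] $\etoe$ learning of three-letter softmax generators at horizon two, to accuracy $\varepsilon$.
\item[(b)] Learning $\xi\mapsto\frac12\sigma(\ip w\xi)+\frac12\sigma(\ip{w'}\xi)$ on $\{0,1\}^d$ from Bernoulli labels, to accuracy $\varepsilon$.
\item[(c)] Learning a classifier $\xi\mapsto\arg\max_{c\in\{1,-1,0\}}\ip{w^{(c)}}\xi$ on $\{0,1\}^d$ to error $\mathrm{opt}+\varepsilon$, when class $c$ produces an observed label in $(1,-1,0)$ with the known law $R_c$, where
\[
R_1=(0.6,\,0,\,0.4),\qquad R_{-1}=(0,\,0.6,\,0.4),\qquad R_0=(0.3,\,0.3,\,0.4).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
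Generate $(x,Y)$ as in Theorem~\ref{thm:main}, with the same $z$, $f$, $\eta$, and $p$. Let $\xi$ consist of the $O(n^2\log Q)$ digits of the coordinates of $x$ and of their pairwise products. The functions
\[
B_1=\frac{4n}\alpha(z-4z^2),\qquad B_{-1}=\frac{4n}\alpha(-z-4z^2),\qquad B_0=0
\]
are linear in $\xi$. By Lemma~\ref{lem:erase}(a), on a hit $B_Y\ge n$ and $B_{-Y}\le-n$. On a miss $B_{\pm1}\le-n$. Hence $f=\arg\max_cB_c$, with a gap of at least $n$.

For (a), use the prompt layout from the proof of Lemma~\ref{lem:program}, with $w_\ell(c,0)=0$ for all $\ell$ and $c$. Let the prompt give token $c$ the score $B_c$ at step one, and give token $0$ the score $-n$ at step two. Set $w_1(c,c')=ncc'$. Up to error $O(e^{-n})$, we have $Z_1=f$, and $Z_2$ is a sign with mean $f$. Merging two outcomes does not increase KL. The proof of Lemma~\ref{lem:test} therefore applies to the predicted probability of $Z_2=1$.

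For (b), the function $\frac12\sigma(B_1)+\frac12\sigma(-B_{-1})$ is within $e^{-n}$ of $(1+f)/2$, so Lemma~\ref{lem:test} applies directly.

For (c), draw the observed label from $R_Y$. Since $R_0=(R_1+R_{-1})/2$, LWE samples give examples that are $\eta$-close to an instance with classifier $f$. This classifier agrees with the observed label with probability at least $0.4+0.2p$. Uniform samples give examples that are $\eta$-close to having an independent label of law $R_0$, for which every classifier has agreement at most $0.4$. Run the learner with $\varepsilon=p/10$ and estimate its agreement on $O(p^{-2})$ fresh examples. This distinguishes the two cases.

In all three parts $1/\varepsilon=O(\sqrt n)$ and $d=O(n^2\log Q)$, and the reduction is valid when $T\le Q/n^5$. Taking $Q$ to be a large power of $n$, or $Q=2^{\lceil n^\beta\rceil}$, gives the two claims.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

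The computational value of $\ct$ supervision does not require a long chain of thought. For stochastic generators it appears with two hidden bits, or with one hidden ternary token.

Three questions remain open. The first is the binary horizon $M=2$. With the layout of Lemma~\ref{lem:program}, one can realize the logits $A_1$ and $A_2-\Lambda(1-Z_1)$. For large $\Lambda$ and large margins, the second token is the conjunction of two arbitrary halfspaces. An efficient learner at this horizon would therefore learn intersections of two halfspaces on the Boolean cube, a long-standing open problem~\cite{aps}. The second question is whether deterministic generators are hard at some constant horizon. Our construction relies on a fair coin on a miss and does not address them. The third is whether Theorem~\ref{thm:fixed} holds under Assumption~\ref{as:poly} or~\ref{as:subexp}.

\appendix
\section{Proofs of the reduction tools}\label{app}

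\begin{proof}[Proof of Lemma~\ref{lem:torus}]
Map $(a,b)$ to $c=(a,b)/Q+\psi$ modulo one, where $\psi\sim N(0,(n/Q^2)I_{n+1})$. For an LWE sample with error $e_0$, compare $c$ with
\[
c^*=(a^*,\ip{a^*}s+e_0/Q)+\psi,\qquad a^*\text{ uniform on }\T^n .
\]
The first $n$ coordinates of $c^*$ are uniform and independent of $(e_0,\psi)$. Its error is $e=e_0/Q+\ip{\bar s}\psi$, and $|e|\le\alpha$ except with probability $2e^{-2n^2}$. Conditioned on this event, $c^*$ is a torus sample.

The Fourier coefficients of $c^*$ are supported on $\Z\bar s$, and those of $c$ on $\Z\bar s+Q\Z^{n+1}$. They agree on $\Z\bar s$. At frequency $k$ they have absolute value at most $e^{-2\pi^2n\|k\|^2/Q^2}$. Every frequency at which they differ has the form $k=j\bar s+Qr$, with $-Q/2<j\le Q/2$ and $r\ne0$. Since $\bar s$ has entries in $\{-1,0,1\}$, we have $|k_i|\ge Q|r_i|/2$ for every $i$. The two densities therefore differ pointwise by at most
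\[
Q\sum_{r\ne0}e^{-\pi^2n\|r\|^2/2}\le2^n\bigl((1+3e^{-4n})^{n+1}-1\bigr)\le2^{-2n}.
\]
For a uniform sample, the nonconstant frequencies of $c$ are $Qr$ with $r\ne0$, and the same bound applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
We list $R=2(N+1)+M-3$ instructions, each consisting of a step, a bit, and a coefficient. The terms of $A_1$ give $N+1$ instructions for step $M-2$, with bits $1,\xi_1,\ldots,\xi_N$. The terms of $A_2$ give $N+1$ instructions for step $M-1$. Each of the first $M-3$ steps receives one instruction with bit $1$ and coefficient $-n$.

Index the prompt by $1-d,\ldots,0$, so that at step $i$ the weight $w_\ell$ reads position $i-\ell$. If instruction $r$ belongs to step $i_r$, put its coefficient at lag $(r+1)M$ and its bit at position $i_r-(r+1)M$. Put $w_1,w_2$ at lags one and two. Set all other weights and prompt bits to zero. The prompt depends only on $\xi$, and it fits because $(R+1)M\le d$.

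During steps $1,\ldots,M$, lag $(r+1)M$ reads the positions $1-(r+1)M,\ldots,-rM$. These blocks are disjoint, so each instruction contributes only at its own step. The last $M$ prompt bits are zero.

As long as only zeros have been generated, each of the first $M-3$ steps has logit $-n$. The next three logits are $L_1,L_2,L_3$, provided the tokens at steps $M-2$ and $M-1$ are $H_1$ and $H_2$. A token whose logit has absolute value at least $n$ disagrees with the sign of that logit with probability at most $e^{-n}$. A zero logit gives a fair bit. The total error is at most $Me^{-n}\le2^{-n}$. The bound on $\|w\|_1$ follows by summing the coefficients.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Run the learner on simulated examples. Draw $K=\lceil100/\mu^2\rceil$ further examples $(X_i,Y_i)$. Evaluate the predictor at each $X_i$ with tolerance $\mu/8$, and convert the resulting bit to a sign $\widehat Y_i$. Accept if $K^{-1}\sum_iY_i\widehat Y_i\ge\mu/4$. Reject if the learner or the predictor exceeds its time bound.

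We may replace the simulated examples by ideal ones: the law in (S1) in the uniform case, and exact samples from $q$ in the LWE case. This changes the acceptance probability by at most $2\eta(T+K)\le0.01$.

In the uniform case, each $Y_i\widehat Y_i$ has mean zero. By Hoeffding's inequality, the test accepts with probability at most $e^{-K\mu^2/32}<0.05$.

In the LWE case, suppose the learner succeeds and put $\widehat f=2\widehat q-1$. Where $f\ne0$, the entropy of a Bernoulli variable with mean $q$ is at most $2\sqrt\eta$. Using $\log(1+u)\le u$, we obtain
\begin{align*}
\E[Y\widehat f(X)]\ge\E\log\bigl(1+Y\widehat f(X)\bigr)
&=\E\KL(q(X)\|1/2)-\E\KL(q(X)\|\widehat q(X))\\
&\ge p\log2-2\sqrt\eta-\varepsilon\ge3\mu/4 .
\end{align*}
The evaluation tolerance lowers this correlation by at most $\mu/4$. By Hoeffding's inequality, the test accepts with probability at least $\frac23\cdot0.95$. Allowing for the replacement, the two acceptance probabilities are below $1/5$ and above $3/5$, respectively.
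\end{proof}

\end{document}
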